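\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}

\DeclareMathOperator{\reward}{Reward}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Regret Analysis for Online Resource Allocation\\ in Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret guarantees of Lee, Overman, and Lee for allocating a long-term budget over $T$ episodes of a Markov decision process with unknown transitions. For their algorithm and step size, we bound the regret by $O(\rho^{-1}H^{3/2}S\sqrt{AT}\ln(HSAT/\delta))$, where $\rho$ is the budget per step, $H$ is the horizon, $S$ and $A$ count the states and actions, and $\delta$ is the confidence parameter. The bound holds in expectation in the observe-then-decide regime and with high probability in the decide-then-observe regime. It implies both original theorems, removes their additive $H^{5/2}S^2A$ term, and saves a logarithmic factor. The main step applies the function $1+x-x^2$ to the running gap between the planned and the realized return of an episode. This yields one supermartingale that controls the transition error and the trajectory noise together.
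\end{abstract}

\section{INTRODUCTION}

We consider a decision-maker who serves $T$ requests from a single budget, where serving a request means controlling a Markov decision process (MDP) for $H$ steps. For $H=1$ this is online allocation, which \citet{balseiro} treat by dual mirror descent. For larger $H$ it is related to constrained MDPs \citep{efroni} and to reinforcement learning with knapsacks \citep{brantley}. \citet{lol} combine dual descent with optimistic planning over a confidence set of transition kernels. Their two main theorems bound the regret by
\begin{equation}\label{eq:original}
O\left(\rho^{-1}\left(H^{3/2}S\sqrt{AT}+H^{5/2}S^2A\right)\left(\ln\frac{HSAT}{\delta}\right)^2\right).
\end{equation}
The first holds in expectation, with $\delta=1/(13HT)$, when each request is seen before it is served. The second holds with probability $1-16\delta$ when each request is seen afterwards.

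The difficulty lies in comparing the return promised by the optimistic model with the return actually collected. Adding up worst-case errors step by step gives $H^2$ in place of $H^{3/2}$. To avoid this loss, \citet[Appendix C]{lol} prove eight technical lemmas, largely adapted from \citet{chenluo}. They replace the optimistic value function by the true one, bound the resulting second-order error by expanding occupancy measures twice, apply a Bellman-type law of total variance in the style of \citet{azar}, and convert repeatedly between expected and realized visit counts. \citet{yu} use the same variance technique for safe reinforcement learning. We know of no other proof of~\eqref{eq:original}.

Two other techniques give such comparisons in related models. One keeps the optimistic value function and solves recursive inequalities for its accumulated variance \citep{mvp,wang}. The other compares whole trajectory laws through an approximate chain rule for the Hellinger distance; see \citet{jayram}, \citet[Lemma D.2]{foster}, and \citet[Lemma C.2]{mzhang}. Both need further concentration arguments to reach realized returns.

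\paragraph{Our Contributions}
We prove~\eqref{eq:original} in both regimes, without the additive term and with a single logarithm. The proof never compares two value functions or two trajectory laws, never bounds a sum of variances, and counts only the visits that actually occur.

We follow the optimistic model's forecast of the episode's total return as the true trajectory unfolds. The forecast stays in $[0,H]$. At a state-action pair visited $N$ times before, its drift is at most $\sigma\sqrt w+Hw$, where $\sigma$ is the standard deviation of its own next increment and $w=\tilde O(S/N)$. A concave quadratic of the forecast loses a multiple of $\sigma^2$ in the same step, so completing the square eliminates $\sigma$. This is Lemma~\ref{lem:potential}, and it replaces all the machinery above. The only results used without proof are the three standard inequalities in Appendix~\ref{app:conc}.

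Paying for variance with the square of a value function is a known idea. It underlies the variance recursions just cited, and the closest use we know is that of \citet{leeoh}, who separate the variance from the $1/N$ term with a free parameter and absorb it with a quadratic correction. Our contribution is to use a quadratic of the running forecast as a multiplicative supermartingale, which bounds realized returns directly and uniformly in time. The treatment of the dual variable and the stopping time follows \citet{balseiro} and \citet{lol}. The model and the algorithm are due to \citet{lol}.

\section{PROBLEM SETTING}

\paragraph{Episodic MDP with a Budget}
Let $\cS$ and $\cA$ be sets of $S$ states and $A$ actions, and put $\cZ=\cS\times\cA\times[H]$. An episode under a policy $\pi$ starts at $s_1\sim p$, where $p$ is known. At step $h$, an action $a_h\sim\pi(\cdot\mid s_h,h)$ is drawn, the triple $z_h=(s_h,a_h,h)$ is visited, and the next state is drawn from $P(\cdot\mid z_h)$. The kernel $P$ is unknown.

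Episode $t\in[T]$ has a pair $\gamma_t=(f_t,g_t)$ of functions $\cZ\to[0,1]$. A visit to $z$ earns $f_t(z)$ and consumes $g_t(z)$. The pairs are i.i.d.\ with mean $(f,g)$, and each is independent of the earlier episodes. The coordinates within one pair may be dependent. Given the chosen policy $\pi_t$, the trajectory $z_{t,1},\ldots,z_{t,H}$ is independent of $\gamma_t$ and of the past.

The total budget is $TH\rho$ with $\rho\in(0,1)$. We write $\reward$ for the amount earned until the decision-maker halts, and set $\regret=\opt-\reward$. The benchmark $\opt$ depends on the regime, and the problem defining it is assumed feasible.

\paragraph{Observe-then-decide Regime}
Here $\gamma_t$ is revealed before $\pi_t$ is chosen. The benchmark knows $P$ and $\gamma_1,\ldots,\gamma_T$. Given these, it selects policies $\pi_1^*,\ldots,\pi_T^*$ of largest expected total reward among those with expected total consumption at most $TH\rho$. Its total reward is $\opt$.

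\paragraph{Decide-then-observe Regime}
Here $\pi_t$ is chosen first. Then $\gamma_t$ is revealed either on all of $\cZ$ (full information) or on the visited triples (bandit feedback). The benchmark policy $\pi^*$ maximizes the expected sum of $f$ over one episode, subject to the expected sum of $g$ being at most $H\rho$. Running $\pi^*$ in each of the $T$ episodes earns $\opt$.

\section{FORMULATION}\label{sec:formulation}

In this section all $T$ episodes run to completion. Section~\ref{sec:analysis} explains why this case suffices. Fix $\delta\in(0,1/13]$ and let $L=\ln(HSAT/\delta)$, so that $L\ge 2+\ln T$.

\subsection{Occupancy Measures}

For a kernel $\widehat P$ and a policy $\pi$, let $q^{\widehat P,\pi}(z)$ be the probability that an episode started from $p$ visits $z$. The expected sum of a function $\ell:\cZ\to[0,1]$ over that episode is $\ip{\ell}{q^{\widehat P,\pi}}$. Let $n_t\in\{0,1\}^{\cZ}$ mark the triples visited in episode $t$, so that the realized sum is $\ip{\ell}{n_t}$. Both $q^{\widehat P,\pi}$ and $n_t$ have total mass $H$.

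\subsection{Confidence Sets and Optimistic Estimators}

Let $N_t(z)$ count the visits to $z$ before episode $t$. Let $\bar P_t(s'\mid z)$ be the fraction of them followed by $s'$, or $0$ if there are none. Put
\[
r_t(z)=\frac{L}{\max\{1,N_t(z)-1\}},\qquad
\epsilon_t(s'\mid z)=2\sqrt{\bar P_t(s'\mid z)\,r_t(z)}+\frac{14}{3}r_t(z).
\]
The confidence set $\cP_t$ consists of the kernels $\widehat P$ with $|\widehat P-\bar P_t|\le\epsilon_t$ in every coordinate. At successive visits to a fixed $z$, the count $N_t(z)$ equals $0,1,2,\ldots$. Hence on every sample path
\begin{equation}\label{eq:count}
\sum_{t=1}^T\sum_{h=1}^H r_t(z_{t,h})\le HSA\,L\,(3+\ln T)\le 2HSAL^2 .
\end{equation}

In the observe-then-decide regime, the estimators are $\widehat f_t=f_t$ and $\widehat g_t=g_t$. In the decide-then-observe regime, let $\bar f_t(z)$ and $\bar g_t(z)$ be the averages of the $C_t(z)$ values observed at $z$ before episode $t$, or $0$ if there are none. With $R_t(z)=\ln(2HSAT/\delta)/\max\{1,C_t(z)\}$, define coordinatewise
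\[
\widehat f_t=\min\Big\{1,\ \bar f_t+2\sqrt{R_t\bar f_t}+7R_t\Big\},\qquad
\widehat g_t=\max\Big\{0,\ \bar g_t-2\sqrt{R_t\bar g_t}-7R_t\Big\}.
\]
Under either kind of feedback $C_t\ge N_t$, and so $R_t\le 2r_t$.

Let $\cE_t$ be the event that $P\in\cP_t$. In the decide-then-observe regime, $\cE_t$ also requires that
\begin{equation}\label{eq:optimism}
0\le\widehat f_t-f\le 26\sqrt{r_t}\qquad\text{and}\qquad 0\le g-\widehat g_t\le 26\sqrt{r_t}
\end{equation}
in every coordinate. Put $\cE=\bigcap_{t\le T}\cE_t$. The next two lemmas are routine, and estimates of this kind appear in \citet{jin} and \citet{lol}. We prove them in Appendix~\ref{app:sec3}.

\begin{lemma}\label{lem:good}
The event $\cE$ has probability at least $1-8\delta$.
\end{lemma}

\begin{lemma}\label{lem:step}
Suppose that $P,\widehat P\in\cP_t$. Let $z\in\cZ$ and $V:\cS\to[0,H]$, let $\sigma^2$ be the variance of $V$ under $P(\cdot\mid z)$, and let $w=24Sr_t(z)$. Then
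\[
\sum_{s'\in\cS}\big(\widehat P(s'\mid z)-P(s'\mid z)\big)V(s')\le\sigma\sqrt w+Hw .
\]
\end{lemma}

\section{ONLINE DUAL METHOD}

The following is Algorithm 1 of \citet{lol}. They state the planning step as a maximization over occupancy measures, and we state it over the pairs that generate those measures.\footnote{All occupancy measures start from $p$. This condition is not among their displayed flow constraints, but their analysis also assumes it; see the proof of their Lemma C.2.}

\paragraph{Algorithm 1}
Start with a dual variable $\lambda_1\ge0$ and the step size $\eta=1/(\rho H\sqrt T)$. For $t=1,\ldots,T$:
\begin{enumerate}
\item Form $\cP_t$, $\widehat f_t$, and $\widehat g_t$.
\item Choose $\widehat P_t\in\cP_t$ and a policy $\pi_t$ so that $\widehat q_t=q^{\widehat P_t,\pi_t}$ maximizes $\ip{\widehat f_t-\lambda_t\widehat g_t}{\widehat q_t}$, breaking ties by a fixed rule.
\item Run $\pi_t$. After each step, halt for good if less than one unit of budget remains.
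\item Set $\lambda_{t+1}=\max\{0,\lambda_t-\eta c_t\}$, where $c_t=H\rho-\ip{\widehat g_t}{\widehat q_t}$.
\end{enumerate}

A step consumes at most one unit, so a budget of at least one unit is never exceeded. To state the guarantees, let
\[
\Gamma=50H^{3/2}S\sqrt{AT}\,L,\qquad \kappa=\max\{1,\rho\lambda_1\}.
\]

\begin{theorem}\label{thm:one}
In the observe-then-decide regime, if $\delta\le1/T$, then Algorithm 1 satisfies
\[
\E[\regret]\le\rho^{-1}\left(2\Gamma+47\kappa^2H\sqrt T\right).
\]
\end{theorem}

\begin{theorem}\label{thm:two}
In the decide-then-observe regime, with full information or bandit feedback, Algorithm 1 satisfies
\[
\regret\le\rho^{-1}\left(7\Gamma+3\kappa^2H\sqrt T\right)
\]
with probability at least $1-13\delta$.
\end{theorem}

The bound~\eqref{eq:original} treats $\lambda_1$ as a constant. In that case $\kappa=O(1)$, and both of our bounds are $O(\rho^{-1}H^{3/2}S\sqrt{AT}\,L)$. Thus Theorem~\ref{thm:one} with $\delta=1/(13HT)$ implies Theorem 1 of \citet{lol}. Theorem~\ref{thm:two} implies their Theorem 2, which is vacuous for $\delta>1/13$. The gap of $\sqrt S$ to the lower bound $\Omega(H^{3/2}\sqrt{SAT})$ of \citet{domingues} remains.

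\section{REGRET ANALYSIS}\label{sec:analysis}

The remaining budget affects Algorithm 1 only through the halting test. We therefore analyze the run that ignores this test and completes all $T$ episodes. The real run is an initial segment of it, and $\reward$ always refers to the real run. Let $\tau$ be the last episode that the real run enters. That is, $\tau$ is the first $k$ with $\sum_{t\le k}\ip{g_t}{n_t}>TH\rho-1$, or $T$ if there is none.

Let $\cG_t$ be the $\sigma$-algebra generated by the pairs and trajectories of the episodes before $t$. It determines $\lambda_t$, $\cE_t$, and $\{\tau\ge t\}$. Let $\cH_t$ be generated by $\cG_t$ and $\gamma_t$ in the observe-then-decide regime, and let $\cH_t=\cG_t$ in the other regime. It determines $\widehat f_t$, $\widehat g_t$, $\widehat P_t$, and $\pi_t$.

Both theorems follow from three lemmas, which are proved in Appendix~\ref{app:tech}. The first is a version of Hoeffding's lemma for a bounded process whose drift is small compared with its own fluctuations.

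\begin{lemma}\label{lem:potential}
Let $X_0=0,X_1,\ldots,X_m\in[-H,H]$ and $w_0,\ldots,w_{m-1}\ge0$ be adapted to a filtration $(\cF_j)$. Let $d_j$ and $\sigma_j^2$ be the mean and variance of $X_{j+1}-X_j$ given $\cF_j$. If $d_j\le\sigma_j\sqrt{w_j}+Hw_j$ for all $j<m$, then for $0<\theta\le1/(3H)$,
\[
\E\Big[\exp\Big(\theta X_m-3\theta^2H^2-4\sum_{j<m}w_j\Big)\Big]\le1 .
\]
\end{lemma}

Applied to the forecast of the optimistic model, it compares planned and realized returns.

\begin{lemma}\label{lem:gap}
For each $t$, let $\ell_t:\cZ\to[0,1]$ be $\cH_t$-measurable. Outside an event of probability at most $\delta$, the event $\cE$ implies
\[
\sum_{t=1}^k\ip{\ell_t}{\widehat q_t-n_t}\le\Gamma\qquad\text{for all }k\le T .
\]
\end{lemma}

The last lemma is deterministic. Define the planned Lagrangian value $\Lambda_t=\ip{\widehat f_t}{\widehat q_t}+\lambda_tc_t$, and put
\[
U=\sum_{t=1}^\tau\Lambda_t+(T-\tau)H,\qquad
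E_f=\sum_{t=1}^\tau\big(\ip{\widehat f_t}{\widehat q_t}-\ip{f_t}{n_t}\big),\qquad
E_g=\sum_{t=1}^\tau\big(\ip{g_t}{n_t}-\ip{\widehat g_t}{\widehat q_t}\big).
\]

\begin{lemma}\label{lem:dual}
On every sample path, $U-\reward\le E_f+\rho^{-1}\max\{0,E_g\}+3\kappa^2\rho^{-1}H\sqrt T$.
\end{lemma}

In both regimes we use the decomposition
\[
\regret=\underbrace{\opt-U}_{\text{(I)}}+\underbrace{U-\reward}_{\text{(II)}} .
\]

\subsection{Regret under the Observe-then-decide Regime}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
For term (I), let $v=\E[\opt]/T\le H$ and
\[
\Phi_t(\lambda)=\max_\pi\big\{\ip{f_t}{q^{P,\pi}}+\lambda\big(H\rho-\ip{g_t}{q^{P,\pi}}\big)\big\}.
\]
The benchmark meets its budget constraint, so $\sum_t\ip{f_t}{q^{P,\pi_t^*}}\le\sum_t\Phi_t(\lambda)$ for every fixed $\lambda\ge0$. Taking expectations gives $v\le\E[\Phi_1(\lambda)]$. Since $\lambda_t$ is $\cG_t$-measurable and $\gamma_t$ is independent of $\cG_t$, it follows that $v\le\E[\Phi_t(\lambda_t)\mid\cG_t]$.

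On $\cE_t$ the true kernel is available in the planning step, so $\Lambda_t\ge\Phi_t(\lambda_t)$ and $\E[v-\Lambda_t\mid\cG_t]\le0$. Off $\cE_t$ we use $\lambda_t\le\lambda_1+\eta HT=\lambda_1+\sqrt T/\rho$, which gives $v-\Lambda_t\le H(1+\lambda_t)\le3\kappa H\sqrt T/\rho$. As $\{\tau\ge t\}$ and $\cE_t$ belong to $\cG_t$, Lemma~\ref{lem:good} and $\delta T\le1$ yield
\[
\E[\text{(I)}]=\E[Tv-U]\le\sum_{t=1}^T\E\big[\mathbf 1\{\tau\ge t\}(v-\Lambda_t)\big]
\le 8\delta T\cdot\frac{3\kappa H\sqrt T}{\rho}\le\frac{24\kappa H\sqrt T}{\rho}.
\]

For term (II), apply Lemma~\ref{lem:gap} to $\ell_t=f_t$ and to $\ell_t=1-g_t$. Since $\widehat q_t$ and $n_t$ have the same mass, the two sums at $k=\tau$ are $E_f$ and $E_g$. Hence $E_f,E_g\le\Gamma$ with probability at least $1-10\delta$, and always $E_f,E_g\le HT$. By Lemma~\ref{lem:dual},
\[
\E[\text{(II)}]\le\rho^{-1}\big(2\Gamma+20\delta HT+3\kappa^2H\sqrt T\big)\le\rho^{-1}\big(2\Gamma+23\kappa^2H\sqrt T\big).
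\]
Adding the two bounds proves the theorem.
\end{proof}

\subsection{Regret under the Decide-then-observe Regime}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
For term (I), let $q^*=q^{P,\pi^*}$ and $v=\ip{f}{q^*}\le H$. On $\cE$, the planning step, the bounds~\eqref{eq:optimism}, and $\ip{g}{q^*}\le H\rho$ give
\[
\Lambda_t\ge\ip{\widehat f_t}{q^*}+\lambda_t\big(H\rho-\ip{\widehat g_t}{q^*}\big)\ge v ,
\]
so $U\ge Tv$. Also $\opt$ is a sum of $T$ independent variables in $[0,H]$ with mean $v$. By Lemma~\ref{lem:azuma}, $\opt-Tv\le H\sqrt{2TL}\le\Gamma$ except with probability $\delta$. Then $\text{(I)}\le\Gamma$.

For term (II), write
\[
E_f=\sum_{t=1}^\tau\ip{\widehat f_t}{\widehat q_t-n_t}+\sum_{t=1}^\tau\ip{\widehat f_t-f}{n_t}+\sum_{t=1}^\tau\ip{f-f_t}{n_t}.
\]
We bound each sum by $\Gamma$ on $\cE$. For the first, this is Lemma~\ref{lem:gap}, with failure probability $\delta$. By \eqref{eq:optimism}, the Cauchy--Schwarz inequality, and \eqref{eq:count}, the second is at most $26\sqrt{HT\cdot2HSAL^2}\le\Gamma$. The terms of the third are martingale differences bounded by $H$, because $f_t$ is independent of $(\cG_t,n_t)$. So Lemma~\ref{lem:azuma} bounds it by $\Gamma$, with failure probability $\delta$.

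Thus $E_f\le3\Gamma$. Replacing $f_t,\widehat f_t,f$ by $1-g_t,1-\widehat g_t,1-g$ gives $E_g\le3\Gamma$ in the same way. Lemma~\ref{lem:dual} now shows that $\text{(II)}\le\rho^{-1}(6\Gamma+3\kappa^2H\sqrt T)$. The failure probabilities add up to $8\delta+\delta+2\delta+2\delta=13\delta$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Balseiro et~al.(2023)]{balseiro}
S.~R. Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1):101--119, 2023.

\bibitem[Brantley et~al.(2020)]{brantley}
K.~Brantley, M.~Dud\'ik, T.~Lykouris, S.~Miryoosefi, M.~Simchowitz, A.~Slivkins, and W.~Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. In \emph{NeurIPS}, 2020.

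\bibitem[Chen and Luo(2021)]{chenluo}
L.~Chen and H.~Luo. Finding the stochastic shortest path with low regret: The adversarial cost and unknown transition case. In \emph{ICML}, 2021.

\bibitem[Domingues et~al.(2021)]{domingues}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.

\bibitem[Efroni et~al.(2020)]{efroni}
Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

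\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In \emph{ICML}, 2020.

\bibitem[Lee et~al.(2023)]{lol}
D.~Lee, W.~Overman, and D.~Lee. Online resource allocation in episodic Markov decision processes. arXiv:2305.10744, version of October 2023.

\bibitem[Lee and Oh(2025)]{leeoh}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Maurer and Pontil(2009)]{maurer}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

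\bibitem[Wang et~al.(2024)]{wang}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

\bibitem[Yu et~al.(2024)]{yu}
K.~Yu, D.~Lee, W.~Overman, and D.~Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.

\bibitem[Zhang(2026)]{mzhang}
M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

\bibitem[Zhang et~al.(2021)]{mvp}
Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \emph{COLT}, 2021.

\end{thebibliography}

\appendix

\section{DEFERRED PROOFS FOR SECTION 3}\label{app:sec3}

\begin{proof}[\bf Proof of Lemma~\ref{lem:good}]
A visit to $z$ is decided before the next state is drawn. In the decide-then-observe regime, whether $z$ is observed in episode $t$ is also independent of $\gamma_t$ given the past. So the successive next states at $z$ form an i.i.d.\ sequence, and in that regime so do the observed rewards and the observed consumptions. We extend these sequences by independent draws after episode $T$. With at most one sample the confidence radii exceed $1$, so only sample sizes $2\le n\le T$ matter.

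Apply Lemma~\ref{lem:bernstein} with $u=2L$ to the indicators of moving from $z$ to $s'$. The radius is exactly $\epsilon_t(s'\mid z)$ when $N_t(z)=n$. By a union bound over $(z,s',n)$, we have $P\in\cP_t$ for all $t$ except with probability $4HS^2ATe^{-2L}\le4\delta$.

In the decide-then-observe regime, apply the same lemma with $u=\ln(2HSAT/\delta)$ to the rewards and the consumptions, and use $n-1\ge n/2$. Except with probability $2HSAT\cdot4e^{-u}=4\delta$, for all $t$ and in every coordinate,
\[
|\bar f_t-f|\le2\sqrt{R_t\bar f_t}+7R_t,\qquad|\bar g_t-g|\le2\sqrt{R_t\bar g_t}+7R_t .
\]
Then $\widehat f_t-f$ and $g-\widehat g_t$ are nonnegative and at most $\min\{1,4\sqrt{R_t}+14R_t\}\le18\sqrt{R_t}\le26\sqrt{r_t}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Drop $t$ and $z$ from the notation. In each coordinate $s'$, the inequality $\bar P\le P+\epsilon$ reads $(\sqrt{\bar P}-\sqrt r)^2\le P+17r/3$. Hence $\sqrt{\bar P}\le\sqrt P+\frac72\sqrt r$, and
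\[
|\widehat P-P|\le2\epsilon\le4\sqrt{Pr}+24r .
\]
Let $\bar V$ be the mean of $V$ under $P$. Since $\widehat P-P$ sums to zero, the Cauchy--Schwarz inequality gives
\[
\sum_{s'}(\widehat P-P)V=\sum_{s'}(\widehat P-P)(V-\bar V)
\le4\sqrt r\sum_{s'}\sqrt P\,|V-\bar V|+24SrH\le4\sigma\sqrt{Sr}+24SrH .
\]
This is at most $\sigma\sqrt w+Hw$.
\end{proof}

\section{TECHNICAL LEMMAS}\label{app:tech}

\begin{proof}[\bf Proof of Lemma~\ref{lem:potential}]
Let $\psi(x)=1+x-x^2$. For $|x|\le1/3$,
\[
\psi(x)\ge\tfrac12,\qquad 0\le\psi'(x)\le2,\qquad\psi(x)\ge e^{x-3x^2}.
\]
The last bound follows from $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, applied to $y=x-x^2$, for which $y^2\le2x^2$. Since $\psi$ is quadratic and $|\theta X_j|\le1/3$,
\begin{align*}
\E[\psi(\theta X_{j+1})\mid\cF_j]
&=\psi(\theta X_j)+\theta\psi'(\theta X_j)\,d_j-\theta^2(\sigma_j^2+d_j^2)\\
&\le\psi(\theta X_j)+\big(2\theta\sigma_j\sqrt{w_j}-\theta^2\sigma_j^2\big)+2\theta Hw_j\\
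&\le\psi(\theta X_j)+2w_j\\
&\le\psi(\theta X_j)\,e^{4w_j}.
\end{align*}
The third line uses $(\theta\sigma_j-\sqrt{w_j})^2\ge0$ and $2\theta H\le1$, and the fourth uses $\psi\ge1/2$. Thus $\psi(\theta X_j)\exp(-4\sum_{i<j}w_i)$ is a supermartingale starting at $1$. The lemma follows from $\psi(\theta X_m)\ge\exp(\theta X_m-3\theta^2H^2)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gap}]
Every summand is at most $H$, so we may assume that $\Gamma<HT$. Then $\theta=\Gamma/(6H^2T)$ is at most $1/(3H)$.

Fix $t$, condition on $\cH_t$, and suppose that $\cE_t$ holds. Write $z_h=(s_h,a_h,h)$ for $z_{t,h}$. Let $Q(z)$ be the expected sum of $\ell_t$ from $z$ to the end of the episode, including $\ell_t(z)$, under the \emph{planned} pair $(\widehat P_t,\pi_t)$. Let $V_h(s)=\sum_a\pi_t(a\mid s,h)Q(s,a,h)$. Along the \emph{true} trajectory, define $X_0=0$ and
\[
X_h=\ip{\ell_t}{\widehat q_t}-\Big(\sum_{j<h}\ell_t(z_j)+Q(z_h)\Big),\qquad h\in[H].
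\]
This is the initial forecast of the return minus the forecast at step $h$. Both lie in $[0,H]$, so $|X_h|\le H$. Also $X_H=\ip{\ell_t}{\widehat q_t-n_t}$.

We check the drift condition of Lemma~\ref{lem:potential}, with $\cF_h$ generated by $z_1,\ldots,z_h$. The law of $z_1$ is the same under both kernels, so $d_0=0$ and we take $w_0=0$. For $1\le h<H$, the Bellman equation for $Q$ gives
\[
X_{h+1}-X_h=\sum_{s'}\widehat P_t(s'\mid z_h)V_{h+1}(s')-Q(z_{h+1}).
\]
Given $\cF_h$ and $s_{h+1}$, the mean of $Q(z_{h+1})$ is $V_{h+1}(s_{h+1})$. Therefore
\[
d_h=\sum_{s'}\big(\widehat P_t(s'\mid z_h)-P(s'\mid z_h)\big)V_{h+1}(s'),
\]
and by Jensen's inequality $\sigma_h^2$ is at least the variance of $V_{h+1}$ under $P(\cdot\mid z_h)$. Lemma~\ref{lem:step} now gives the drift condition with $w_h=24Sr_t(z_h)$.

By Lemma~\ref{lem:potential}, the variable
\[
Y_t=\mathbf 1\{\cE_t\}\Big(\theta\ip{\ell_t}{\widehat q_t-n_t}-3\theta^2H^2-96S\sum_{h=1}^Hr_t(z_{t,h})\Big)
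\]
satisfies $\E[e^{Y_t}\mid\cH_t]\le1$. It is $\cH_{t+1}$-measurable, so $\exp(\sum_{t\le k}Y_t)$ is a supermartingale in $k$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$ we have $\sum_{t\le k}Y_t\le\ln(1/\delta)\le L^2$ for all $k$. On $\cE$, this and \eqref{eq:count} give
\[
\sum_{t=1}^k\ip{\ell_t}{\widehat q_t-n_t}\le3\theta H^2T+\frac{193HS^2AL^2}{\theta}
=\frac{\Gamma}{2}+\frac{1158}{2500}\,\Gamma\le\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
Let $\mu=0$ if $\tau=T$, and $\mu=1/\rho$ otherwise. Since $|c_t|\le H$, the dual update gives
\[
(\lambda_{t+1}-\mu)^2\le(\lambda_t-\mu)^2-2\eta(\lambda_t-\mu)c_t+\eta^2H^2 .
\]
Summing over $t\le\tau$ and using $|\lambda_1-\mu|\le\kappa/\rho$, we obtain
\begin{equation}\label{eq:ogd}
\sum_{t=1}^\tau(\lambda_t-\mu)c_t\le\frac{\kappa^2}{2\eta\rho^2}+\frac{\eta H^2T}{2}\le\frac{\kappa^2H\sqrt T}{\rho}.
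\end{equation}
If $\tau<T$, the halting rule gives $\sum_{t\le\tau}c_t=\tau H\rho-\sum_{t\le\tau}\ip{g_t}{n_t}+E_g\le1+E_g-(T-\tau)H\rho$. So for either value of $\mu$,
\begin{equation}\label{eq:stop}
\mu\sum_{t=1}^\tau c_t+(T-\tau)H\le\frac{1+\max\{0,E_g\}}{\rho}.
\end{equation}
The real run completes every episode before $\tau$, so
\begin{equation}\label{eq:earned}
\sum_{t=1}^\tau\ip{\widehat f_t}{\widehat q_t}=\sum_{t=1}^\tau\ip{f_t}{n_t}+E_f\le\reward+H+E_f .
\end{equation}
The left-hand sides of \eqref{eq:ogd}, \eqref{eq:stop}, and \eqref{eq:earned} add up to $U$. The lemma follows because $H+1/\rho\le2H\sqrt T/\rho$.
\end{proof}

\section{CONCENTRATION INEQUALITIES}\label{app:conc}

\begin{lemma}[{\citealp[Theorem 4]{maurer}}]\label{lem:bernstein}
Let $Z_1,\ldots,Z_n\in[0,1]$ be i.i.d.\ with $n\ge2$. Let $\bar Z$ be their average and $W=\frac1{n-1}\sum_i(Z_i-\bar Z)^2$. For $u>0$, with probability at least $1-4e^{-u}$,
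\[
|\bar Z-\E Z_1|\le\sqrt{\frac{2uW}{n}}+\frac{7u}{3(n-1)}\le\sqrt{\frac{2u\bar Z}{n-1}}+\frac{7u}{3(n-1)} .
\]
\end{lemma}

The cited theorem is one-sided, with failure probability $2e^{-u}$. Applying it to $Z_i$ and to $1-Z_i$ gives the first inequality. The second holds because $(n-1)W\le\sum_iZ_i^2\le n\bar Z$.

\begin{lemma}[\citealp{ville}]\label{lem:ville}
If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then with probability at least $1-\delta$ we have $M_k\le1/\delta$ for all $k$.
\end{lemma}

\begin{lemma}[\citealp{hoeffding,azuma}; maximal form]\label{lem:azuma}
If $Y_1,\ldots,Y_T$ are martingale differences with $|Y_t|\le B$, then with probability at least $1-\delta$ we have $\sum_{t\le k}Y_t\le B\sqrt{2T\ln(1/\delta)}$ for all $k\le T$.
\end{lemma}

\end{document}
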